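# On the Complexity of Randomized Exclusion Algorithms for Analytic Optimization

Claude

*Autonomous unpublished manuscript*

Exclusion algorithms both locate and verify a global minimum, but they can become very expensive when the minimal points are degenerate or not isolated. This paper gives one randomized algorithm for all feasible minimization problems on a box whose objective and constraints are real analytic, with a known bound on a known complex neighborhood. With probability at least $1-\delta$ it returns a point that is feasible and globally optimal up to $\varepsilon$, and it uses at most $C\log\log(1/(\varepsilon\delta))$ function values and arithmetic operations. The constant $C$ depends on the problem, but nothing is assumed about the set of minimal points. The order in $\varepsilon$ is optimal, and no deterministic algorithm attains it on all such problems.

## 1. INTRODUCTION

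An exclusion algorithm minimizes a function $f$ over a box $\Lambda\subset\mathbb R^n$ by subdividing $\Lambda$ and discarding the pieces on which a lower bound for $f$ exceeds a value already found. Unlike a local method, it knows when it may stop. The price is paid near the minimal points, where undiscarded boxes tend to accumulate. This is called the cluster problem; see [7, 10, 18].

Allgower, Erdmann, and Georg [1] obtain lower bounds from Taylor expansions of order $q$, whose remainders are controlled by a *dominant function*. Let $\Gamma_\ell$ be the list of boxes that survive $\ell$ bisection levels of their algorithm. They prove the following result.

**THEOREM 1** ([1, Theorem 25]). *Let $f$ have a dominant function of order $q$ on $\Lambda$. Suppose that for each global minimal point $\xi$ there is a $p<q$ such that the derivatives of orders $1,\dots,p$ vanish at $\xi$, and $f(x)-f(\xi)\ge c\|x-\xi\|^{p+1}$ near $\xi$ for some $c>0$. Then $\#\Gamma_\ell$ is bounded.*

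Thus accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ tests, with a constant depending on $f$. The hypothesis already fails for $x_1^2+x_2^4$, and general isolated minimal points of analytic functions are left open in [1, Remark 26]. If the minimal points fill a $k$-dimensional manifold, as happens for problems with symmetries or redundant parameters, then $\#\Gamma_\ell$ grows at least like $2^{k\ell}$. This raises the question whether degeneracy makes verified minimization intrinsically harder.

For Lipschitz functions it does, and the cost for each individual function is well understood [2, 20]. For analytic functions, interpolation on a Chebyshev grid gives a general bound of $O(\log^n(1/\varepsilon))$ function values. The bounds for methods based on the Gaussian kernel in [9] are also powers of $\log(1/\varepsilon)$ with exponents growing with $n$. The order $\log\log(1/\varepsilon)$ of Newton's method is known for polynomial problems given by their coefficients [15]. Deflation recovers this order locally at singular solutions of polynomial systems [8, 13], but does not verify global optimality. Finally, Krieg [12] has shown that randomization helps little in the worst case over a convex symmetric class of functions.

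Our aim is to show that for analytic problems degeneracy does not raise the order of the cost, provided that a small probability of error is tolerated. We assume throughout that a bound for the functions on a complex neighborhood of $\Lambda$ is known. The results are as follows.

1. A single algorithm solves every feasible problem with analytic objective and constraints, up to $\varepsilon$ in both, with error probability at most $\delta$ and in $O(\log\log(1/(\varepsilon\delta)))$ operations (Theorem 19). The minimal set may be singular and of any dimension, and no constraint qualification is needed.
2. If an unconstrained problem has a $k$-dimensional manifold of minimal points, and the known bound is not sharp, then every deterministic algorithm needs at least a constant times $\log^k(1/\varepsilon)$ evaluations on it (Theorem 22).
3. No randomized algorithm has cost $o(\log\log(1/\varepsilon))$ on all problems with a single nondegenerate minimal point (Theorem 23).

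As in Theorem 1, the constant in the upper bound depends on the problem. The bound on the error probability does not. The following example contains the basic idea.

**EXAMPLE 2.** Let $n=2$ and $\partial^2f/\partial x_2^2>0$, and suppose that $f(x_1,\cdot)$ takes its minimum at an interior point $\gamma(x_1)$ for each $x_1$. Put $h(x_1)=f(x_1,\gamma(x_1))-f(0,\gamma(0))$. If $h\equiv0$, a deterministic method must rule out a dip of depth $\varepsilon$ along the whole curve. However, $h$ is analytic, and Newton's method computes a single value of $h$ very quickly. If $|h|$ exceeds $\varepsilon$ somewhere, then at a random point it very probably exceeds $\varepsilon^A$, for a suitable constant $A$. One accurate value of $h$ therefore suffices to exclude the entire valley.

We will reduce every analytic problem to finitely many identities of this kind. Several ingredients are borrowed. Testing identities at random points is familiar for polynomials [17], and the estimate we need for analytic functions is of Cartan–Remez type; see [6]. Resolution of singularities within a restricted class of functions is due to Bierstone and Milman [4]; see also [16]. Our removal of real parameters adapts an argument of Wilkie [19]. Miller [14] has used effective resolution to reduce decision problems to approximation and identity oracles. We know of no earlier work that derives a bound like Theorem 19 from these tools.

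## 2. ANALYTIC MINIMIZATION PROBLEMS

We use the max norm $\|\cdot\|$ and the induced matrix norm. As in [1], an *interval* is a compact axis-parallel box with nonempty interior. It is *rational* if its corners are. Let $\Lambda=[-1,1]^n$. For a rational $\theta>0$, put

$$\Omega=\{z\in\mathbb C^n:\ \|z-x\|<\theta\text{ for some }x\in\Lambda\}.$$

**DEFINITION 3.** Let $B>0$ be rational. An *admissible problem* consists of functions $f_0,\dots,f_m$ that are holomorphic on $\Omega$, bounded there by $B$, and real on $\Lambda$, such that the feasible set in

$$f^*:=\min\{f_0(x):\ x\in\Lambda,\ f_i(x)\le0\text{ for }i=1,\dots,m\}$$

is nonempty. An *$\varepsilon$-solution* is a point $\hat x\in\Lambda$ with

$$f_0(\hat x)\le f^*+\varepsilon\qquad\text{and}\qquad f_i(\hat x)\le\varepsilon\quad\text{for }i=1,\dots,m.$$

An equality constraint can be written as two inequalities. The setting of [1] is $m=0$, and then an $\varepsilon$-solution gives the enclosure $f_0(\hat x)-\varepsilon\le f^*\le f_0(\hat x)$.

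*Remark 4.* The dominant functions of [1] supply the required bound. Suppose that $|\partial^\alpha f(x)|\le\partial^\alpha g(|x|)$ for all $\alpha$ and all $x\in\Lambda$, where $g$ is a power series with nonnegative coefficients that converges at $(1+\theta,\dots,1+\theta)$. Summing the Taylor series of $f$ at $x$ shows that $|f|\le g(1+\theta,\dots,1+\theta)$ on $\Omega$.

An algorithm receives $n,m,\theta,B,\varepsilon,\delta$. An *operation* is an arithmetic operation or comparison of real numbers, an evaluation of some $f_i$ at a point of $\Lambda$, or the drawing of a uniform random number from $[0,1]$. Our algorithm is a finite program with rational constants.

Dividing the $f_i$ and $\varepsilon$ by a constant, we assume $B=\frac12$ in Sections 3–5. We also remove the boundary of $\Lambda$ by a substitution. The polynomial $\omega(s)=(3s-s^3)/2$ maps both $[-1,1]$ and $(-2,2)$ onto $[-1,1]$. We apply it componentwise and define

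$$\varphi_i=f_i\circ\omega\qquad\text{on}\quad\{z\in\mathbb C^n:\ \|\operatorname{Re}z\|<2,\ \omega(z)\in\Omega\}.$$

The real points of this domain form the cube $(-2,2)^n$, and a value of $\varphi_i$ there is a value of $f_i$ in $\Lambda$.

## 3. CONSTRUCTION OF EXPRESSIONS

We first describe a countable supply of functions, such as $\gamma$ and $h$ in Example 2, that can be derived from the problem and evaluated quickly.

**DEFINITION 5.** *Expressions* are the finite formulas generated by the rules below. Given an admissible problem, an expression $T$ in $d\ge0$ variables denotes a holomorphic function on an open, possibly empty, set $\operatorname{dom}T\subset\mathbb C^d$. This function is real at real points. Tuples of expressions, and components of such tuples, are also called expressions.

1. Polynomials with rational coefficients and $\varphi_0,\dots,\varphi_m$ are expressions.
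2. A composition $T\circ S$ of expressions is an expression, with domain $\{z\in\operatorname{dom}S:S(z)\in\operatorname{dom}T\}$.
3. If $T(z,s)$ is an expression and $s$ is a scalar variable, then the divided difference $(T(z,s)-T(z,t))/(s-t)$ is an expression in $(z,s,t)$. It is defined whenever $(z,s),(z,t)\in\operatorname{dom}T$, and equals $\partial T/\partial s$ for $s=t$.
4. Let $\kappa$ be a $d$-tuple of expressions in $d$ variables. A rational point $a$, a rational $r>0$, and a rational $d\times d$ matrix $Y$ determine an expression $\kappa^{-1}$, as follows. Let $P=\{y\in\mathbb C^d:\|y-a\|\le r\}$, and consider the condition
$$P\subset\operatorname{dom}\kappa\qquad\text{and}\qquad\|I-Y\kappa'(y)\|<\tfrac12\quad\text{for }y\in P.\tag{6}$$
If (6) fails, the domain of $\kappa^{-1}$ is empty. Otherwise it is $\{x:\|Y(x-\kappa(a))\|<r/2\}$, and $\kappa^{-1}(x)$ is the solution $y\in P$ of $\kappa(y)=x$.

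Rule 4 is a form of Krawczyk's test [11]. The map $y\mapsto y-Y(\kappa(y)-x)$ is a contraction of $P$, so the solution exists, is unique, depends holomorphically on $x$, and is real for real $x$. If $\kappa'(b)$ is invertible at a real point $b$, we can choose $Y$ close to $\kappa'(b)^{-1}$, then $r$ small, and then $a$ close to $b$. The expression $\kappa^{-1}$ is then the local inverse near $\kappa(b)$.

Sums, products, and partial derivatives of expressions are expressions. An expression in no variables that has a value is called a *constant expression*.

In what follows, a *finite computation* may evaluate the $f_i$, but it uses no random numbers and does not depend on $\varepsilon$ or $\delta$.

**LEMMA 7.** *Let $K$ be a rational interval or a closed rational polydisc. If $K\subset\operatorname{dom}T$, then a finite computation confirms this. It also finds a complex neighborhood of $K$ in $\operatorname{dom}T$, bounds there for $T$ and its derivatives up to any given order, and values of $T$ at given rational points of $K$ to any given accuracy. Strict norm inequalities on $K$, such as (6), can be confirmed when they hold. False statements of these kinds are never confirmed.*

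*Proof.* We show by induction on $T$ that one can list pairs $(P,\Delta)$, consisting of an open rational polydisc $P\subset\operatorname{dom}T$ and a rational disc $\Delta\supset T(P)$, such that each point of $\operatorname{dom}T$ lies in listed polydiscs with arbitrarily small $\Delta$. The assertions then follow from compactness and Cauchy's estimates.

For polynomials we use interval arithmetic. The Taylor coefficients of $f_i$ at rational interior points of $\Lambda$ are limits of real difference quotients. Cauchy's estimates bound both the errors of these quotients and the tails of the Taylor series, in terms of $\theta$ and $B$. The polydiscs of radius $\theta$ about these points cover $\Omega$. This gives the lists for $f_i$, and hence for $\varphi_i$.

For a composition we combine the two lists. A divided difference is enclosed by interval division away from $s=t$. Near $s=t$ it is an average of values of $\partial T/\partial s$, which we enclose using difference quotients and Cauchy's estimates. For $\kappa^{-1}$ we first confirm (6) and then iterate the contraction from $a$. The error after $\ell$ steps is at most $2^{-\ell}r$. ∎

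Nesting Newton iterations would produce a power of $\log\log(1/\eta)$ at accuracy $\eta$. The next lemma avoids this by refining all intermediate quantities together.

**LEMMA 8.** *Let $\sigma\subset\operatorname{dom}T$ be a rational interval. After a finite computation, $T(y)$ can be found with error at most $\eta$ in $O(\log\log(1/\eta))$ operations, uniformly for $y\in\sigma$ and $0<\eta\le1/16$. The same holds for constant expressions.*

*Proof.* We attach to each expression $U$ a tuple of expressions $W_U$, with the same domain, that contains $U$. For the four rules we take, respectively,

$$W_U=U,\qquad W_{T\circ S}=(W_S,\ W_T\circ S),$$
$$W_U(z,s,t)=(U(z,s,t),\ W_T(z,s),\ W_T(z,t)),\qquad W_{\kappa^{-1}}=(\kappa^{-1},\ W_\kappa\circ\kappa^{-1}).$$

For tuples we concatenate. We prove the following statement by induction.

(R) For each finite union $K\subset\operatorname{dom}U$ of rational intervals, a finite computation yields a number $\rho_0\in(0,\frac12]$ and a procedure with a bounded number of operations that does the following. Given $y\in K$, $\rho\le\rho_0$, and $w$ with $\|w-W_U(y)\|\le\rho$, it returns $W_U(y)$ with error at most $\rho^2$.

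Statement (R) implies a more flexible version.

(R′) Fix integers $C$ and $k$, and let $\rho$ be small enough. From $\rho$, $w$, and a real point $y'$ with $\|y'-y\|\le C\rho$, a bounded number of operations gives $W_U(y')$ with error at most $\rho^k$. The point $y$ itself need not be known.

Indeed, $\|w-W_U(y')\|\le C'\rho$ by a Lipschitz estimate, and we apply (R) at $y'$ a fixed number of times, on a slightly larger set $K$. Here and below, the constants and the auxiliary sets $K$ are supplied by Lemma 7.

Under rule 1 we evaluate directly.

Under rule 2 we compute $W_S(y)$ with error $\rho^3$. This includes an approximation $\tilde s$ of $S(y)$. Since $w$ contains an approximation of $W_T(S(y))$, (R′) gives $W_T(\tilde s)$ with error $\rho^3$. We thus know $W_T(S(y))$ with error $O(\rho^3)$.

Under rule 3 we compute $W_T(z,s)$ and $W_T(z,t)$ with error $\rho^6$. If $|s-t|\ge\rho^3$, we form the difference quotient. Otherwise we form it with $s+\rho^3$ in place of $t$, using (R′). In both cases the error is $O(\rho^3)$.

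Under rule 4 put $u=\kappa^{-1}(y)$. The vector $w$ contains approximations of $u$ and $W_\kappa(u)$. By (R′) we can evaluate $\kappa$ with error $\rho^8$ at points within $O(\rho)$ of $u$. Difference quotients with step $\rho^4$ then give $\kappa'$ with error $O(\rho^4)$. Since $\|\kappa'(u)^{-1}\|\le2\|Y\|$, two Newton steps give $\tilde u$ with $\|\tilde u-u\|=O(\rho^4)$. Evaluating $W_\kappa(\tilde u)$ by (R′) gives $W_\kappa(u)$ with error $O(\rho^4)$.

In each case the error is at most $\rho^2$ once $\rho_0$ is small enough. This proves (R).

Finally, we tabulate $W_T$ on a rational grid in $\sigma$, finely enough that the table gives every $W_T(y)$ with error at most $\rho_0$. After $\ell$ applications of (R) the error is at most $\rho_0^{2^\ell}$. ∎

The constructions of the next section involve arbitrary real parameters, which a program cannot enumerate. The following lemma removes them; compare [19].

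**LEMMA 9.** *Let $\mathcal E$ be a possibly infinite set of scalar expressions, all defined on an open set $V\subset\mathbb R^N$. If they have a common zero $c_0\in V$, then they have a common zero in $V$ that is the value of a constant expression.*

*Proof.* Choose expressions $h_1,\dots,h_r$ that vanish at $c_0$ and have linearly independent gradients there, with $r\ge0$ as large as possible. Complete them by a set $c_J$ of $N-r$ coordinates, so that $\kappa(c)=(h(c),c_J)$ has an invertible Jacobian at $c_0$. Then $\nu(u)=\kappa^{-1}(0,u)$ is an expression. It maps a small real ball $U$ about $u_0=(c_0)_J$ into $V$, and $\nu(u_0)=c_0$.

Suppose that $g\circ\nu$ is not identically zero on $U$ for some $g\in\mathcal E$. Being analytic, it vanishes at $u_0$ to a finite order $\ell\ge1$. Some partial derivative $g_1$ of $g\circ\nu$ of order $\ell-1$ therefore satisfies $g_1(u_0)=0$ and $\nabla g_1(u_0)\ne0$. The expression $h_{r+1}(c)=g_1(c_J)$ vanishes at $c_0$, and its gradient is independent of those of $h_1,\dots,h_r$. This contradicts the choice of $r$.

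Hence every $g\in\mathcal E$ vanishes on $\nu(U)$. We take $\nu(u)$ for any rational $u\in U$. ∎

## 4. LOCAL SQUARES TO OBTAIN LOWER BOUNDS

Besides subdividing an interval, we allow changes of coordinates and blowings-up. For a nonempty set $I\subset\{1,\dots,d\}$ and $i\in I$, let $\beta_i$ be the map $y\mapsto x$ given by

$$x_j=y_iy_j\quad\text{for }j\in I\setminus\{i\},\qquad x_j=y_j\quad\text{otherwise}.$$

**DEFINITION 10.** A *covering* of a rational interval $\sigma\subset\mathbb R^d$ is a finite family of pairs $(\pi_j,\tau_j)$, together with its derivation by the following rules. Each $\pi_j$ is a $d$-tuple of expressions in $d$ variables, and each $\tau_j$ is a rational interval.

1. The single pair $(\mathrm{id},\sigma)$ is a covering of $\sigma$.
2. If $\sigma\subset\sigma_1\cup\dots\cup\sigma_k$, then a union of coverings of $\sigma_1,\dots,\sigma_k$ is a covering of $\sigma$.
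3. Let $\kappa^{-1}$ be formed with the data $a,r,Y$. If $(\pi_j,\tau_j)_j$ is a covering of the real cube $\|y-a\|\le r$, then $(\kappa\circ\pi_j,\tau_j)_j$ is a covering of $\sigma$. This rule carries the side condition $\sigma\subset\operatorname{dom}\kappa^{-1}$.
4. Suppose that the factors of $\sigma$ with index in $I$ all equal $[-r,r]$. Obtain $\sigma_i$ by replacing those with index in $I\setminus\{i\}$ by $[-1,1]$. Composing a covering of each $\sigma_i$, $i\in I$, with $\beta_i$ and taking the union gives a covering of $\sigma$.

A covering is *valid* if all side conditions hold and $\tau_j\subset\operatorname{dom}\pi_j$ for all $j$.

By induction, a valid covering satisfies $\sigma\subset\bigcup_j\pi_j(\tau_j)$. For rule 4, note that $x\in\sigma$ lies in $\beta_i(\sigma_i)$ if $i\in I$ maximizes $|x_i|$.

An *expression with parameters* is a function $T(c,\cdot)$, where $T$ is an expression and $c$ is a fixed real vector. Condition (6) and Definition 10 make sense for such functions as well. For an open set $U\subset\mathbb R^d$, let $\mathcal C(U)$ consist of the functions that agree near each point of $U$ with an expression with parameters.

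We use the following case of [4, Theorem 5.9].

**THEOREM 11** (Bierstone and Milman). *Let $\mathcal C$ assign to each open subset of each $\mathbb R^d$ a real algebra of smooth functions containing the polynomials. Suppose that $\mathcal C$ is quasianalytic and is closed under composition, differentiation, local inversion of maps with invertible Jacobian, and division by $x_i-a_i$ of functions that vanish on $\{x_i=a_i\}$.*

*Let $u$ be of class $\mathcal C$, with nonzero germ at $a$. Then there are a neighborhood $M_0$ of $a$ and a finite sequence $M_k\to\dots\to M_0$ of blowings-up, with smooth centers of class $\mathcal C$, such that the pull-back of $u$ to $M_k$ is locally a monomial times a unit of class $\mathcal C$, in suitable coordinates of class $\mathcal C$.*

Such a blowing-up is a diffeomorphism of class $\mathcal C$ away from its center. Near a point of the center there are coordinates of class $\mathcal C$ in which the center is $\{x_i=0,\ i\in I\}$, and the blowing-up is given in charts by the maps $\beta_i$; see [4, Definition 3.9].

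Our class $\mathcal C$ satisfies the hypotheses. Its members are analytic, and parameters provide all real coefficients. Closure under composition and differentiation follows from rules 2 and 3 of Definition 5. To invert $\kappa(c,\cdot)$, apply rule 4 to $(c,x)\mapsto(c,\kappa(c,x))$. Inverting $(s,t)\mapsto(s,st)$ and $s\mapsto s^2$ shows that reciprocals of nonvanishing functions and square roots of positive functions stay in $\mathcal C$. Finally, division by $x_i-a_i$ is multiplication by a reciprocal away from the hyperplane, and is a divided difference with parameter $a_i$ near it.

**LEMMA 12.** *Let $u\in\mathcal C(U)$ be nonnegative, let $a\in U$, and let $V\subset U$ be a neighborhood of $a$. Then some rational interval with $a$ in its interior has a valid covering $(\pi_j,\tau_j)_j$, with parameters, such that*

$$\pi_j(\tau_j)\subset V\qquad\text{and}\qquad u\circ\pi_j=S_j^2\quad\text{on }\tau_j,$$

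*where each $S_j$ is an expression with parameters defined on $\tau_j$.*

*Proof.* Call $u$ *good at $a$* if the conclusion holds for every $V$. We make three observations.

(i) If $u$ is the square of a function of class $\mathcal C$ near $a$, then $u$ is good at $a$. This follows from rule 1 of Definition 10.

(ii) Let $\kappa$ be a local diffeomorphism of class $\mathcal C$ with $\kappa(b)=a$. If $u\circ\kappa$ is good at $b$, then $u$ is good at $a$.

To see this, take a neighborhood $V'$ of $b$ with $\kappa(V')\subset V$ on which $\kappa$ is a single expression with parameters. Goodness at $b$, applied to $V'$, gives a covering of an interval $\sigma'$ with $b$ in its interior. Choose the data of $\kappa^{-1}$ so that the real cube in rule 3 lies in $\sigma'$ and $\kappa(b)\in\operatorname{dom}\kappa^{-1}$. Rules 2 and 3 then give the required covering of a small interval about $a$.

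(iii) Suppose that $a_i=0$ for $i\in I$, and that $u\circ\beta_i$ is good at every point of $\beta_i^{-1}(a)$, for each $i\in I$. Then $u$ is good at $a$.

Indeed, the set

$$F_i=\{y:\ y_i=0,\ \ |y_j|\le1\text{ for }j\in I\setminus\{i\},\ \ y_j=a_j\text{ for }j\notin I\}$$

is a compact subset of $\beta_i^{-1}(a)$. It lies in the union of the interiors of finitely many intervals, each of which has a covering of the required kind for $u\circ\beta_i$ and $\beta_i^{-1}(V)$. If $\sigma$ is a small enough interval about $a$ of the form in rule 4, then $\sigma_i$ lies in that union for each $i$. Now apply rules 2 and 4.

If $u$ vanishes near $a$, then (i) applies. Otherwise we use Theorem 11. In coordinates centered at any point of $M_k$, the pull-back of $u$ is $y^\alpha v(y)$ with $v(0)\ne0$. It is nonnegative on a full neighborhood of $0$, so all $\alpha_i$ are even and $v(0)>0$. It is therefore the square of $y^{\alpha/2}\sqrt v$, and is good by (i). By (ii), (iii), and descending induction on $\ell$, the pull-back of $u$ is good at every point of every $M_\ell$, in any chart of class $\mathcal C$. The case $\ell=0$ is the assertion. ∎

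We now return to the minimization problem. Put $d=n+m+1$, and write points of $\mathbb R^d$ as $(x,s,t)$ with $x\in\mathbb R^n$, $s\in\mathbb R^m$, and $t\in\mathbb R$.

**DEFINITION 13.** A *certificate* consists of an $n$-tuple $\xi$ of expressions in no variables, positive integers $D$ and $p$, a covering $(\pi_j,\tau_j)_j$ of $[-1,1]^d$, and expressions $S_j$. No parameters are allowed. We put

$$Q=\big(\varphi_0(x)-\varphi_0(\xi)+t^2\big)^2+\sum_{i=1}^m\big(\varphi_i(x)+s_i^2\big)^2,\qquad H=DQ-t^{2p},\tag{14}$$

and call $G_j=H\circ\pi_j-S_j^2$ the *residuals*.

The certificate is *valid* if $\xi$ has a value in $(-2,2)^n$, the covering is valid, and $\tau_j\subset\operatorname{dom}G_j$ for all $j$. A valid certificate is *exact* if each $G_j$ vanishes on $\tau_j$ and $\varphi_i(\xi)\le0$ for $i=1,\dots,m$.

Every valid certificate yields a lower bound.

**LEMMA 15.** *For a valid certificate,*

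$$f^*\ \ge\ \varphi_0(\xi)-\Big(\max_j\max_{y\in\tau_j}|G_j(y)|\Big)^{1/p}.$$

*Proof.* We may assume $\varphi_0(\xi)>f^*$. Choose $x\in\Lambda$ such that $\omega(x)$ is an optimal point. Put $s_i=\sqrt{-\varphi_i(x)}$ and $t=\sqrt{\varphi_0(\xi)-f^*}$. Since $B=\frac12$, the point $(x,s,t)$ lies in $[-1,1]^d$, so it equals $\pi_j(y)$ for some $j$ and some $y\in\tau_j$. At this point $Q=0$, and hence

$$G_j(y)=-t^{2p}-S_j(y)^2\le-(\varphi_0(\xi)-f^*)^p.\qquad∎$$

**THEOREM 16.** *Every admissible problem has an exact certificate.*

*Proof.* Choose $\xi_0\in\Lambda$ such that $\omega(\xi_0)$ is an optimal point, and form $Q$ with the parameter $\xi=\xi_0$. If $Q$ vanishes at a point of $(-2,2)^d$, then $\omega(x)$ is feasible and has objective value $f^*-t^2$. This forces $t=0$.

The Łojasiewicz inequality [3, Theorem 6.4] states that if the zero set of a real analytic function $g$ is contained in that of another one, $h$, then on each compact subset of their domain $|h|^\alpha\le C|g|$ for some $\alpha,C>0$. Hence there are integers $D$ and $p$ for which $H\ge0$ on $[-\frac32,\frac32]^d$.

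Apply Lemma 12 to $H$ at each point of $[-1,1]^d$. By compactness and rule 2 of Definition 10, we obtain a valid covering of $[-1,1]^d$ and functions $S_j$ whose residuals all vanish. These data involve finitely many real parameters. Collect them in a vector $c_0$, together with $\xi_0$ and the numbers $v_i=\sqrt{-\varphi_i(\xi_0)}$, $i=1,\dots,m$.

Now let the parameter vector $c$ vary, keeping all formulas and rational data fixed. Validity consists of finitely many inclusions of compact sets in open sets and strict inequalities on compact sets. It therefore persists for $c$ in an open neighborhood $V$ of $c_0$. The expressions

$$c\mapsto G_j(c,y)\quad(y\in\tau_j\cap\mathbb Q^d),\qquad c\mapsto\varphi_i(\xi)+v_i^2\quad(i=1,\dots,m)$$

are defined on $V$ and vanish at $c_0$. Here $\xi$ and $v_i$ denote the corresponding components of $c$. By Lemma 9 they have a common zero in $V$ given by a constant expression. Substituting this expression for $c$ gives a valid certificate with $\varphi_i(\xi)\le0$ for $i\ge1$. Its residuals vanish at all rational points of the $\tau_j$, so it is exact. ∎

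## 5. COMPLEXITY RESULTS

A certificate is a finite string of symbols, and by Lemma 7 its validity can be confirmed by a finite computation. By interleaving these computations we generate a list $Z_1,Z_2,\dots$ of all valid certificates of the given problem. The list, and the work needed to reach its $\ell$th entry, do not depend on $\varepsilon$ or $\delta$.

Lemma 7 cannot confirm that a residual vanishes. For this we use a random point. The next estimate is of a classical type, and we include a proof because the algorithm needs explicit constants.

**LEMMA 17.** *Let $G$ be holomorphic with $|G|\le1$ on $\{z\in\mathbb C^d:\|z\|<5\}$. Let $y$ be uniformly distributed in $[-1,1]^d$, and let $0<\delta<1$. Then, with probability at least $1-\delta$,*

$$|G(y)|\ge\Big(\max_{[-1,1]^d}|G|\Big)^A,\qquad\text{where }A=\big(11\log(6d/\delta)\big)^d.$$

*Proof.* First let $d=1$, and fix any $y_0\in[-1,1]$ with $|G(y_0)|=e^{-t}>0$. Put $g(\zeta)=G(y_0+4\zeta)$ on the unit disc. The point $\zeta=(y-y_0)/4$ is uniformly distributed in a subinterval of $[-\frac12,\frac12]$ of length $\frac12$.

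Let $a_1,\dots,a_N$ be the zeros of $g$ of modulus at most $\frac34$, and let $b$ be their Blaschke product. Then $|g/b|\le1$, so $e^{-t}\le(3/4)^N$ and $N\le4t$. The function $-\log|g/b|$ is nonnegative and harmonic on the disc of radius $\frac34$, and is at most $t$ at the origin. By Harnack's inequality it is at most $5t$ at $\zeta$.

If $N\ge1$, we use $|b(\zeta)|\ge\prod_j(|\zeta-a_j|/2)$ and the inequality between the arithmetic and geometric means to get

$$\mathbb E\,|b(\zeta)|^{-1/(2N)}\le\frac1N\sum_j\mathbb E\Big(\frac2{|\zeta-a_j|}\Big)^{1/2}\le2\sqrt2\int_{-1/4}^{1/4}|s|^{-1/2}\,ds<6.$$

By Markov's inequality, with probability at least $1-\delta$,

$$-\log|G(y)|\le5t+2N\log(6/\delta)\le11\,t\log(6/\delta).$$

This also holds if $N=0$.

For general $d$, start at a point where the maximum is attained, and replace its coordinates by those of $y$ one at a time. At each step apply the one-dimensional estimate with $\delta/d$, conditionally on the coordinates already replaced. ∎

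**ALGORITHM 18 (RANDOMIZED EXCLUSION ALGORITHM).** For $\ell=1,2,\dots$ perform the following steps.

1. Generate $Z_\ell$. Subdivide its intervals $\tau_j$ into rational pieces, and find a rational $B_\ell\ge1$, such that for each piece the corresponding residual is holomorphic and bounded by $B_\ell$ on the polydisc with the same midpoint and five times the radii.
2. Put $\mu=(\varepsilon/2)^p/B_\ell$. Let $k$ be the least integer with $2^{2^k}\ge6d\,2^\ell/\delta$. Put $A=2^{d(k+4)}$ and $\eta=\mu^A/3$.
3. In each piece draw a uniform random point $y$, and compute $G_j(y)/B_\ell$ with error at most $\eta$. If some computed value exceeds $\eta$ in modulus, go to the next $\ell$.
4. Compute $\tilde\xi\in(-2,2)^n$ with $|\varphi_i(\tilde\xi)-\varphi_i(\xi)|\le\varepsilon/2$ for $i=0,\dots,m$, and put $\hat x=\omega(\tilde\xi)$. If $f_i(\hat x)\le\varepsilon$ for $i=1,\dots,m$, return $\hat x$ and stop.

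Step 1 is a finite computation by Lemma 7. Steps 3 and 4 use Lemma 8.

**THEOREM 19.** *For every admissible problem there is a constant $C$ such that the following holds for all $\varepsilon,\delta\in(0,\frac14]$. Algorithm 18 always stops after at most*

$$C\log\log\frac1{\varepsilon\delta}$$

*operations, and its output is an $\varepsilon$-solution with probability at least $1-\delta$.*

*Proof.* By Theorem 16 some entry $Z_{\ell_0}$ of the list is exact. The index $\ell_0$ depends only on the problem. An exact certificate passes step 3 for all choices of the points, and it also passes step 4. Hence the algorithm stops at some $\ell\le\ell_0$.

Fix $\ell\le\ell_0$. Step 1 and the preparations for Lemma 8 have constant cost. In step 2 we have $k=O(\log\log(4/\delta))$, and both $k$ and $\eta$ are found with $O(k)$ operations by repeated squaring. Moreover,

$$\log\log(1/\eta)\le\log A+\log\log(1/\mu)+O(1)=O\Big(\log\log\frac1{\varepsilon\delta}\Big).$$

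The number of pieces is fixed, so Lemma 8 gives the required bound for step 3. In step 4 it suffices to compute $\xi$ with error a small constant times $\varepsilon$, and Lemma 8 applies again. Summing over $\ell\le\ell_0$ proves the cost bound.

It remains to bound the error probability. The candidate $\hat x$ belonging to $Z_\ell$ does not depend on the random points, and step 4 checks its constraints directly. Suppose that $f_0(\hat x)>f^*+\varepsilon$. Then $\varphi_0(\xi)>f^*+\varepsilon/2$. By Lemma 15, the maximum of $|G_j|/B_\ell$ on some piece is at least $\mu$.

Rescale this piece to $[-1,1]^d$. Since $A\ge(11\log(6d\,2^\ell/\delta))^d$, Lemma 17 shows that

$$|G_j(y)|/B_\ell\ge\mu^A=3\eta$$

with probability at least $1-2^{-\ell}\delta$. In that event step 3 rejects $Z_\ell$. The probability of a wrong output is therefore at most $\sum_{\ell\ge1}2^{-\ell}\delta=\delta$. ∎

In particular, the choice $\delta=\varepsilon$ still costs only $O(\log\log(1/\varepsilon))$ operations. Exact real arithmetic is not essential: for fixed $\delta$, the whole computation costs as much as a bounded number of function evaluations at full precision.

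**COROLLARY 20.** *Fix an admissible problem and $\delta$. Suppose that $E(L)$ bit operations suffice to multiply $L$-bit numbers and to evaluate the $f_i$ to $L$ bits. Assume that $E(L)/L$ is nondecreasing and $E(2L)=O(E(L))$. Then Algorithm 18, with $\varepsilon=2^{-L}$, can be carried out in $O(E(L))$ bit operations.*

*Proof.* The finite computations use only approximate function values. In a refinement step (R), the functions evaluated are Lipschitz, the matrices inverted have bounded inverses, and the steps of the difference quotients are bounded below by a fixed power of $\rho$. It therefore suffices to carry $O(\log(1/\rho))$ bits.

This precision doubles at each step, as in [5], and ends at $O(\log(1/\eta))=O(L)$. The total cost is bounded by a geometric sum and is $O(E(L))$. Only $O(L)$ bits of each random point are read. An exact certificate passes the last test in step 4 with a margin of $\varepsilon/2$, so that test can use rounded upper bounds. ∎

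*Remark 21.* A solvable analytic system $F(x)=0$ on $\Lambda$ is the case $f_0=0$ with constraints $\pm F_i\le0$. Step 4 alone then guarantees correctness, so steps 2 and 3 can be omitted. We obtain a point with $\|F(\hat x)\|\le\varepsilon$ deterministically in $O(\log\log(1/\varepsilon))$ operations, however singular the zeros are.

## 6. SPECIAL CASE: UNCONSTRAINED MINIMIZATION

We now show that Theorem 19 can be neither derandomized nor improved in its dependence on $\varepsilon$, even for $m=0$. Fix $n,\theta,B$ and an integer $q\ge1$, and write $f=f_0$. In this section we count only evaluations. Each evaluation may return all derivatives of order less than $q$ at a point of $\Lambda$, as required by the tests of [1].

**THEOREM 22.** *Let $f$ be admissible with $\sup_\Omega|f|<B$. Suppose that its set of minimal points contains a $C^1$ submanifold of dimension $k\ge1$. Then there is a $c>0$ such that, for all small $\varepsilon$, every deterministic algorithm that returns an $\varepsilon$-solution for all admissible functions makes at least $c\log^k(1/\varepsilon)$ evaluations on $f$.*

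*Proof.* The projection of the submanifold onto a suitable set of $k$ coordinates contains a $k$-dimensional interval $\sigma$. Suppose that the algorithm makes $N$ evaluations on $f$ and returns $\hat x$. Put $r=\lfloor q(N+1)^{1/k}\rfloor$, so that $(r+1)^k>q^k(N+1)$.

By counting dimensions, there is a nonzero real polynomial $h$ in these $k$ coordinates, of degree at most $r$ in each, that vanishes to order $q$ at $\hat x$ and at all evaluation points. Normalize it so that $\max_\sigma|h|=\max_\sigma h=1$. Bernstein's bound for the growth of a polynomial outside an interval, applied in each variable, gives $|h|\le C_1^{\,r}$ on $\Omega$. Here $C_1>1$ depends only on $\sigma$ and $\Omega$.

Put $b=B-\sup_\Omega|f|$. The function $\tilde f=f-bC_1^{-r}h$ is admissible, and the algorithm receives the same information from it as from $f$. It therefore returns $\hat x$ again. But

$$\tilde f(\hat x)=f(\hat x)\ge f^*\qquad\text{and}\qquad\min_\Lambda\tilde f\le f^*-bC_1^{-r}.$$

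Hence $bC_1^{-r}\le\varepsilon$, so $q(N+1)^{1/k}\ge\log(b/\varepsilon)/\log C_1$. ∎

In the next theorem, algorithms are assumed to be measurable.

**THEOREM 23.** *Suppose that a randomized algorithm returns an $\varepsilon$-solution with probability at least $\frac34$, for every admissible function and every $\varepsilon$. Then there is an admissible $f$ with a unique minimal point, which is interior and has positive definite Hessian, such that for arbitrarily small $\varepsilon$ the algorithm makes more than*

$$\frac{\log\log(1/\varepsilon)}{2\log(2q+1)}$$

*evaluations on $f$ with probability at least $\frac13$.*

*Proof.* Put $R=2+2\theta$, and let

$$h(s)=\lambda\sum_{j\ge0}a_j(s/R)^j,$$

where the $a_j$ are independent standard normal variables. Let $\mathcal A$ be the event that $|h|\le\frac12$ and $|h'|\le\frac12$ on the disc $|s|\le R/2$. Choose $\lambda>0$ so small that $\mathbb P(\mathcal A)\ge\frac12$. Put

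$$v(s)=s-h(s),\qquad f_h(x)=b\big(v(x_1)^2+x_2^2+\dots+x_n^2\big).$$

For a small constant $b>0$, the function $f_h$ is admissible on $\mathcal A$. It then has minimum $0$ and a minimal point of the required kind, since $\frac12\le v'\le\frac32$ on $[-1,1]$ and $v$ has a zero in $[-\frac12,\frac12]$.

Run the algorithm on $f_h$. Let $s_1,s_2,\dots$ be the first coordinates of the evaluation points, followed by that of the output. If the algorithm supplies no further point, put $s_i=0$. After the choice of $s_i$ we reveal all derivatives of $h$ of order less than $q$ at $s_i$. These determine the answer to the evaluation.

Condition on the algorithm's random numbers and on everything revealed before step $i$. Then $s_i$ is fixed and $h(s_i)$ is Gaussian. Its standard deviation is $\lambda\sup|u(s_i)|$, where $u=\sum u_j(s/R)^j$ ranges over the functions with $\sum u_j^2\le1$ that vanish to order $q$ at $s_1,\dots,s_{i-1}$. One such function is

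$$u(s)=\prod_{j<i}\Big(\frac{s-s_j}{2R}\Big)^q,$$

because it is bounded by $1$ on the circle $|s|=R$.

Put $K=2q+1$ and $\eta_i=\exp(-aK^i)$, where $a$ is a large constant. Let $\mathcal D_i$ be the event that $|s_i-s_j|\ge\eta_j/3$ for all $j<i$. This event is determined by the data on which we conditioned. Since $q\sum_{j<i}K^j\le K^i/2$, the standard deviation on $\mathcal D_i$ is at least

$$\lambda\prod_{j<i}\Big(\frac{\eta_j}{6R}\Big)^q\ge\exp(-\tfrac34aK^i).$$

Bounding the Gaussian density by its maximum, we obtain, for large $a$,

$$\sum_{i\ge1}\mathbb P\big(\mathcal D_i\text{ and }|v(s_i)|<\eta_i\big)\le\sum_{i\ge1}\exp(-\tfrac14aK^i)\le\tfrac18.$$

Suppose that $\mathcal A$ holds and that $i$ is the first index with $|v(s_i)|<\eta_i$. For $j<i$ we have $|v(s_i)-v(s_j)|\ge\eta_j-\eta_i\ge\eta_j/2$, so $\mathcal D_i$ holds. Conditionally on $\mathcal A$, such an index therefore exists with probability at most $\frac14$.

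Let $N$ be the integer part of the number in the theorem. For small $\varepsilon$ we have $\varepsilon<b\eta_{N+1}^2$. A correct output after at most $N$ evaluations then implies $|v(s_i)|<\eta_i$ for some $i\le N+1$. Conditionally on $\mathcal A$, the algorithm thus makes more than $N$ evaluations with probability at least $\frac34-\frac14=\frac12$.

Let $P_L(h)$ be the probability of more than $N$ evaluations for a fixed $h$ and $\varepsilon=2^{-L}$. Fatou's lemma, applied to $1-P_L$, gives $\mathbb E(\limsup_LP_L\mid\mathcal A)\ge\frac12$. Hence some $h$ in $\mathcal A$ satisfies $P_L(h)\ge\frac13$ for infinitely many $L$. ∎

*Remark 24.* The constant in Theorem 19 cannot be independent of the problem. By [12], on a convex symmetric class a randomized minimization method with $N$ function values can be replaced by a deterministic one with $O(N)$ values, at the price of a factor $O(N^2)$ in the worst-case error. A uniform constant in Theorem 19, used with $\delta=\varepsilon^2$, would therefore contradict Theorem 22 for $f=0$. The gain from randomization appears when the problem is fixed and $\varepsilon\to0$, which is also the setting of Theorem 1.

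## 7. SUMMARY

For a feasible analytic problem with a known complex bound, the method has four parts.

1. Global optimality of a point is expressed as nonnegativity of the single function $H$ in (14).
2. Subdivisions, changes of coordinates, and blowings-up reduce this to finitely many identities of the form $H\circ\pi_j=S_j^2$. Their number does not depend on $\varepsilon$.
3. The identities can be written without real parameters, so a search that does not depend on $\varepsilon$ eventually reaches them.
4. Each identity is tested at a fixed number of random points by a quadratically convergent iteration.

The resulting cost is $O(\log\log(1/(\varepsilon\delta)))$, whatever the structure of the minimal set. This is an asymptotic complexity result. The search in the third part is exhaustive, we give no estimate for the constant, and we do not claim that Algorithm 18 is practical in its present form.
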